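# The Sharp Constant in Uniform Convergence for Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A norm-based bound can account for the test error of a predictor that interpolates noisy data only if its leading constant is exactly right. Bounds of this precision are known for Gaussian linear models, and exact values have been computed for random feature models. We prove such a bound for two-layer ReLU networks of unlimited width with both layers free. For Gaussian inputs in dimension $d$, arbitrary labels and $n\gg d$ samples, all networks simultaneously satisfy

$$
\sqrt{\text{test error}}\le\sqrt{\text{training error}}+\kappa\,\|f\|\sqrt{d/n}+o(1),\qquad \kappa=\frac{\sqrt2\,\Gamma(3/4)}{\Gamma(1/4)}\approx0.478 .
$$

Here $\|f\|$ is the weight-decay norm, and the test loss is truncated at an arbitrary fixed level. A corresponding inequality holds for every bounded Lipschitz loss. For $d\ll n\ll d^2$ these inequalities are attained. This gives closed forms for classical uniform convergence, uniform convergence over interpolators, and the risk of the minimum norm network. The constant $\kappa$ is the ground state energy of a spherical spin glass.

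## 1. Introduction

Uniform convergence controls every predictor in a class through its training error and its size. Interpolation of noisy data puts this method under strain. An interpolator has a large norm, so the resulting bound is at best of the order of the noise variance. Whether it says anything about consistency then depends on its leading constant.

Yang, Bai and Mei (2021) measured the resulting gap in the random feature model. They compared three quantities:

- $\mathcal U$, the largest difference between test and training error in a norm ball;
- $\mathcal T$, the largest test error of an interpolator in that ball;
- $\mathcal R$, the test error of the minimum norm interpolator.

With noisy labels and growing $n/d$, they found that $\mathcal U$ diverges, $\mathcal T$ stays of order one, and $\mathcal R$ tends to the noise variance. Their calculation needs a frozen first layer, which turns each problem into a quadratic program. The sharp bounds of Koehler et al. (2021) likewise need a predictor that is linear in Gaussian features. Neither covers the networks that motivated these studies.

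> **Question:** When both layers are free, what is the largest test error compatible with a given training error and a given weight norm?

We answer this question for Gaussian inputs.

1. **An upper bound for all networks.** The inequality in the abstract holds whenever $d\to\infty$ and $n/d\to\infty$. It assumes nothing about the width, the training algorithm, or the law of the label given the input (Theorem 1 and Corollary 1).

2. **A matching construction.** Suppose $n\ll d^2$. The predictions on the training set can be moved by prescribed amounts without changing the predictions on new data, at exactly the cost in norm that the upper bound requires (Theorem 2). Hence $\kappa$ is optimal.

3. **The exact gap.** With clipped test predictions, $\mathcal U$, $\mathcal T$ and $\mathcal R$ have closed forms (Theorem 3). Let the noise variance be $\tau^2$, and let the squared radius be $\alpha$ times the least one that permits interpolation. For any sufficiently large clipping level, $\mathcal T=\alpha\tau^2$ and $\mathcal R=\tau^2$.

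The main step is a structure theorem for the norm ball (Proposition 2). The outputs of networks in the ball are far from jointly Gaussian. However, the ball splits into $e^{\epsilon n}$ cells, and within each cell the *differences* between networks are nearly Gaussian once a discrete statistic of the input is known.

### 1.1 Related work

**Classical bounds.** Norm-based bounds for networks go back to Bartlett (1998); Bach (2017) treats the infinite-width class used here. The optimistic rates of Srebro, Sridharan and Tewari (2010) have the shape of our inequality for general classes. They lose a large constant and powers of $\log n$, which makes them uninformative for noisy interpolators. Nagarajan and Kolter (2019) gave examples in which two-sided uniform convergence fails altogether.

**Sharp bounds for interpolators.** Zhou, Sutherland and Srebro (2020) proposed restricting uniform convergence to interpolators. Koehler et al. (2021) proved the sharp bound for Gaussian linear regression. Zhou et al. (2022) extended it to general losses under multi-index labels, and Theorem 1 takes its Moreau envelope form from their work. The closest result for networks is that of Zhou et al. (2023), in which all hidden units share one weight vector. They also show that such bounds can fail for non-Gaussian features. Recent work on general norms and designs (Kur and Bizeul, 2026; Barzilai and Shamir, 2026) concerns the minimum norm interpolator itself.

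**Networks with trained features.** Bubeck et al. (2020) found the norm needed for approximate memorization up to logarithms. Kornowski et al. (2023) and Joshi et al. (2023) study overfitting in one dimension or in very high dimension. Erba et al. (2025) obtain exact asymptotics for minimizers with quadratic activation. Abbaras et al. (2020) relate Rademacher complexity to spin glasses, and Montanari and Urbani (2025) study wide networks through a Gaussian surrogate using methods from physics.

**Proof techniques.** The replacement argument in Lemma 2 follows the universality proofs of Hu and Lu (2023) and Montanari and Saeed (2022). Conditioning on a few directions to restore Gaussianity appears, for random features, in Wen et al. (2025). Using singular values of tensor flattenings to isolate the non-Gaussian part of a polynomial is an idea of De and Servedio (2014). Arbitrary labels are handled by the regularity argument of Trevisan, Tulsiani and Vadhan (2009). We also use Gordon's inequality, the ground state formula of Chen and Sen (2017), and the Hessian ascent of Subag (2021).

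## 2. Problem formulation

### 2.1 Model setup

Let $(x_i,y_i)_{i\le n}$ be i.i.d. with law $P$, where $x\sim\mathsf N(0,I_d)$. We write $Pg$ and $P_ng$ for population and sample averages. The $L^2(P)$ norm is $\|\cdot\|_2$ and the Euclidean norm is $|\cdot|$.

Let $\sigma(t)=\max(t,0)$ and $\phi_w(x)=\sigma(\langle w,(x,1)\rangle)$ for $w\in\mathbb R^{d+1}$. A *network* is a finite sum $f=\sum_j a_j\phi_{w_j}$. Its norm is the least weight-decay cost of a representation:

$$
\|f\|=\inf\frac12\sum_j(a_j^2+|w_j|^2)=\inf\sum_j|a_j|\,|w_j| .
$$

The corresponding ball and the normalized norm are

$$
\mathcal F_B=B\cdot\operatorname{conv}\{\pm\phi_w:|w|\le1\},\qquad \rho(f)=\kappa\|f\|\sqrt{d/n}.
$$

**Risks.** The training error is $\widehat R(f)=P_n(y-f)^2$. At test time, predictions are clipped to a fixed interval $[-M,M]$, where $M>0$:

$$
R(f)=P\big(y-[f]_M\big)^2,\qquad [t]_M=\max(-M,\min(t,M)).
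$$

Let $\hat f$ be any network of least norm with $\widehat R(\hat f)=0$. By compactness and Carathéodory's theorem, one exists whenever interpolation is possible.

**Uniform convergence.** For $b>0$ define

$$
U(b)=\sup_{\rho(f)\le b}\big[R(f)-\widehat R(f)\big],\qquad T(b)=\sup_{\rho(f)\le b,\ \widehat R(f)=0}R(f).
$$

**General losses.** For a loss $\ell(t,y)$ and $\lambda>0$, the Moreau envelope is

$$
\ell^\lambda(t,y)=\inf_s\big[\ell(s,y)+\lambda(t-s)^2\big].
$$

We abbreviate $\ell(f(x),y)$ to $\ell(f)$.

### 2.2 High dimensional regime

All limits have $d\to\infty$ and $n/d\to\infty$. The ratio may grow arbitrarily slowly. The results therefore also describe the iterated limit, first $d\to\infty$ and then $n/d\to\infty$, in which Yang et al. (2021) read off their power laws. "With high probability" means with probability tending to one.

## 3. Exact limits and separations

This section describes the consequences of the theorems in Section 4. Suppose $d\ll n\ll d^2$ and

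$$
y=f_*(x_{\le k})+\tau\varepsilon,\qquad |f_*|\le M. \tag{1}
$$

Here $x_{\le k}$ consists of the first $k$ coordinates, $k$ and the measurable function $f_*$ are fixed, and $\varepsilon$ is an independent standard Gaussian. The largest possible clipped risk is

$$
\bar r^2=\tau^2+\mathbb E(M+|f_*|)^2 .
$$

### 3.1 Norm of the minimum norm network

The least norm that permits interpolation is

$$
\|\hat f\|=\Big(\frac\tau\kappa+o_{\mathbb P}(1)\Big)\sqrt{n/d}.
$$

Its square grows linearly in $n/d$, as in the random feature model. The target does not enter at leading order.

### 3.2 Noisy data

Let $\tau>0$ and $\alpha>1$. Take the ball whose squared radius is $\alpha$ times the minimal one, so that $b=\sqrt\alpha\,\tau$. If $M$ is large enough that $\bar r\ge b$, the three limits are

$$
\mathcal U=2\sqrt\alpha\,\tau\bar r-\alpha\tau^2,\qquad \mathcal T=\alpha\tau^2,\qquad \mathcal R=\tau^2 .
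$$

Classical uniform convergence grows without bound as the clipping is relaxed. Uniform convergence over interpolators does not depend on the clipping level, and it exceeds the true risk by exactly $(\alpha-1)\tau^2$.

Thus the norm alone certifies the consistency of a nearly minimal interpolator. Once the norm exceeds the minimum by a constant factor, the ball contains inconsistent interpolators, and no argument based only on the norm can certify consistency.

### 3.3 Noiseless data and classification

When $\tau=0$, the worst interpolator in the ball has limiting risk $b^2$ for every fixed $b\le\bar r$.

For binary labels with any distribution, every network with margin one on the sample has test error at most $\kappa^2\|f\|^2d/n+o_{\mathbb P}(1)$. There is no logarithmic factor, and $\kappa^2\approx0.228$.

## 4. Main theorem

### 4.1 Assumptions

**Assumption 1 (Inputs).** We have $x\sim\mathsf N(0,I_d)$, $d\to\infty$ and $n/d\to\infty$. The law of $y$ given $x$ is arbitrary and may depend on $d$.

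**Assumption 2 (Loss).** The loss $\ell(t,y)$ is fixed, measurable, nonnegative and bounded. It is Lipschitz in $t$, uniformly in $y$.

The last assumption is used only for lower bounds.

**Assumption 3 (Range of sharpness).** We have $n/d^2\to0$. For some fixed $k$, the pair $(x_{\le k},y)$ has a fixed law and is independent of the other coordinates of $x$.

### 4.2 The constant $\kappa$

For $\xi(q)=\sum_{p\ge2}\gamma_p^2q^p$, let $H_\xi$ be the centered Gaussian field on the unit sphere of $\mathbb R^d$ with covariance $\xi(\langle v,v'\rangle)$. Removing the affine part of the ReLU leaves the covariance

$$
\xi_*(q)=\tfrac14\operatorname{Cov}(|Z|,|Z'|),
$$

where $Z,Z'$ are standard Gaussians with correlation $q$. One has

$$
\xi_*''(q)=\frac1{2\pi\sqrt{1-q^2}},\qquad \kappa=\int_0^1\sqrt{\xi_*''(q)}\,dq .
$$

**Proposition 1 (Ground states).**

(a) If $\xi$ is a polynomial of the above form with $\xi''\le\xi_*''$ on $[0,1)$, then $\mathbb E\max|H_\xi|\le(\kappa+o(1))\sqrt d$.

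(b) If $m=o(d)$, then with high probability there are orthonormal $v_1,\dots,v_m$ with $(-1)^jH_{\xi_*}(v_j)=(\kappa+o(1))\sqrt d$, uniformly in $j$.

### 4.3 From networks to Gaussian processes

We say that two laws on $\mathbb R^J$ are *$\delta$-close* if the expectations of every 1-Lipschitz function bounded by one differ by at most $\delta$.

**Proposition 2 (Gaussian cells).** Let Assumption 1 hold. Fix $b>0$ and put $B=(b/\kappa)\sqrt{n/d}$. For every $\epsilon>0$ there is $L<\infty$ such that the following holds for every $\delta>0$, every $J\in\mathbb N$ and all large $d$.

The ball $\mathcal F_B$ has a deterministic partition into at most $e^{\epsilon n}$ cells. Each cell $\mathcal C$ carries a network $f_0$, functions $(g_f)_{f\in\mathcal C}$, and a discrete statistic $a=a(x)$, called the *type*. Every type has probability at least $p_0$, where $p_0>0$ depends neither on $d$ nor on the cell. Let $G_a$, one for each type, be independent centered Gaussian processes on $\mathcal C$ with covariances $\mathbb E[g_fg_{f'}\mid a]$. Then:

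1. For all $f\in\mathcal C$, we have $\|f-f_0-g_f\|_2\le\delta$ and $\|g_f\|_2\le L$.
2. For all $f_1,\dots,f_J\in\mathcal C$, the law of $(g_{f_j}(x))_{j\le J}$ given $a$ is $\delta$-close to that of $(G_a(f_j))_{j\le J}$.
3. Uniformly over the cells,
$$
\mathbb E\sup_{f\in\mathcal C}\Big(\sum_aG_a(f)^2\Big)^{1/2}\le(b+o(1))\sqrt n .
$$

### 4.4 The sharp bound and the limits of $U$ and $T$

**Theorem 1 (Upper bound).** Under Assumptions 1 and 2, for every $\lambda>0$,

$$
\sup_f\Big[P\ell^\lambda(f)-P_n\ell(f)-\lambda\,\kappa^2\|f\|^2\frac dn\Big]\le o_{\mathbb P}(1), \tag{2}
$$

where the supremum is over all networks.

**Corollary 1.** Under Assumption 1, for real labels and every fixed $A>0$, all networks simultaneously satisfy

$$
\sqrt{P\min\{(y-f)^2,A\}}\le\sqrt{\widehat R(f)}+\rho(f)+o_{\mathbb P}(1). \tag{3}
$$

For labels in $\{\pm1\}$, all networks with $\min_iy_if(x_i)\ge1$ simultaneously satisfy $P(yf\le0)\le\rho(f)^2+o_{\mathbb P}(1)$.

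**Theorem 2 (Matching construction).** Let Assumptions 1 and 3 hold. Let $\Delta=\Delta(x_{\le k},y)$ be a fixed function with $\mathbb E\Delta^8<\infty$, and let $\Delta_i$ be its value on sample $i$. With high probability there is a network $h$ with

$$
h(x_i)=\Delta_i\ \text{ for all }i,\qquad \rho(h)\le\|\Delta\|_2+o(1),\qquad P|h|=o(1).
$$

Theorem 2 shows that (2) is attained for every loss and every $\lambda$. Take any fixed network $f_0$ of the first $k$ coordinates. Choose $\Delta$ so that $f_0+\Delta$ attains the infimum defining $\ell^\lambda(f_0)$; this $\Delta$ is bounded. Then $f=f_0+h$ satisfies

$$
P\ell^\lambda(f)-P_n\ell(f)\to\lambda\|\Delta\|_2^2,\qquad \rho(f)\le\|\Delta\|_2+o(1).
$$

Whenever $\Delta\ne0$, this rules out any smaller constant in place of $\kappa$.

**Theorem 3 (Exact gap).** In model (1), suppose $n/d\to\infty$ and $n/d^2\to0$. Then, in probability,

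$$
\rho(\hat f)\to\tau,\qquad R(\hat f)\to\tau^2,
$$

$$
U(b)\to\bar r^2-(\bar r-b)_+^2\quad(b>0),\qquad T(b)\to\min(b,\bar r)^2\quad(b>\tau).
$$

The proofs are in Appendices A–E. Appendix F states the published results they use.

## 5. Discussions

**Why the constant is $\kappa$.** Within one cell, the affine parts of the networks range over a bounded set of dimension $O(d)$, which is negligible when $n\gg d$. Only the nonlinear part of each neuron can fit the sample. Directions shared by many neurons act as input-dependent biases, which is why types are needed. For the ReLU, a bias can only decrease $\xi''$, so the unbiased neuron determines the constant.

**Truncation.** The upper bounds require a bounded loss or clipped predictions. They do not control very large outputs on events of vanishing probability. The lower bounds on $U$ and $T$ also hold without clipping, since clipping only lowers the risk in model (1). We have not proved the matching upper bound on the unclipped $T$.

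**Other regimes.** Theorem 1 has no upper restriction on $n$, but we prove sharpness only for $n\ll d^2$. Beyond that scale the quadratic parts also have negligible dimension, and we expect a smaller optimal constant. The proof gives no useful rate for the error terms, and it uses the isotropy of the inputs.

## A. Proof of Proposition 1

**(a)** The function $\zeta(q)=\sqrt{2\pi}(1-q^2)^{1/4}+\epsilon$ is positive, decreasing and concave, so it is admissible in (F4). Since $\zeta=(\xi_*'')^{-1/2}+\epsilon$ and $\int_0^1\xi_*''=1/4$,

$$
\lim_d\frac{\mathbb E\max H_\xi}{\sqrt d}\le\frac12\int_0^1\Big(\xi_*''\zeta+\frac1\zeta\Big)\le\kappa+\frac\epsilon8 .
$$

Let $\epsilon\to0$. The variables $\max H_\xi$ and $\max(-H_\xi)$ have the same law and bounded variance, so the bound extends to $\max|H_\xi|$.

**(b)** Let $\xi$ be the truncation of $\xi_*$ at degree $K$, and write $H_{\xi_*}=H_\xi+H_{\xi_*-\xi}$. Sudakov–Fernique comparison with a linear field gives

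$$
\mathbb E\max H_{\xi_*-\xi}\le\sqrt{d\,(\xi_*-\xi)'(1)} .
$$

As $K\to\infty$, we have $(\xi_*-\xi)'(1)\to0$ and $\int_0^1\sqrt{\xi''}\to\kappa$. In view of (a), it suffices to find orthonormal vectors with $(-1)^jH_\xi(v_j)\ge(\int_0^1\sqrt{\xi''}-o(1))\sqrt d$.

We use Subag's ascent. Extend $H=H_\xi$ to the unit ball as $\sum_p\gamma_p\langle\mathbf G_p,v^{\otimes p}\rangle$, where the $\mathbf G_p$ are standard Gaussian tensors. A net argument shows that, with high probability, its third derivative has injective norm at most $C_K\sqrt d$ throughout the ball.

At a fixed $v$, the Hessian restricted to $v^\perp$ is a GOE matrix with off-diagonal variance $\xi''(|v|^2)$. By the semicircle law and Gaussian concentration of Lipschitz spectral statistics, it has at least $cd$ eigenvalues above $(2\sqrt{\xi''(|v|^2)}-\epsilon)\sqrt d$, except with probability $e^{-cd^2}$. Here $c=c(K,\epsilon)>0$. By interlacing, the full Hessian has the same property. A union bound over a net and the third derivative bound extend this to every $v$, with $2\epsilon$ in place of $\epsilon$. The same holds for $-H$.

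Suppose $v_1,\dots,v_{j-1}$ have been chosen. Start at the origin and take $S$ steps of length $S^{-1/2}$. Choose each step in the span of the above eigenvectors for $(-1)^jH$, orthogonal to the current position and to $v_1,\dots,v_{j-1}$. This is possible because $m<cd$. Choose its sign so that the gradient term is nonnegative. The endpoint $v_j$ is a unit vector, and Taylor's formula gives

$$
\frac{(-1)^jH(v_j)}{\sqrt d}\ge\frac1S\sum_{l=0}^{S-1}\sqrt{\xi''(l/S)}-\epsilon-\frac{C_K}{\sqrt S}.
$$

Let $S\to\infty$ and $\epsilon\to0$. ∎

## B. Proof of Proposition 2

In Appendices B and C, the letter $C$ denotes constants depending only on $b$. We use repeatedly that $\|\phi_w-\phi_{w'}\|_2\le|w-w'|$ and $B\sqrt d\le C\sqrt n$. Gaussian width is defined in (F1).

Assume $\epsilon,\delta<1$. Set

$$
L=C_1/\sqrt\epsilon,\qquad \eta=\epsilon\delta^2/C_1,\qquad K=\lceil\eta^{-2}\rceil,\qquad S=\lceil\eta^{-3}\rceil,
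$$

where $C_1=C_1(b)$ is large. We also use integers $1=k_1<\dots<k_{S+1}$ that do not depend on $d$. Section B.2 specifies how large each must be in terms of its predecessor.

### B.1 Simplifying the neurons

For each $f\in\mathcal F_B$ fix a representation $f=B\sum_j\pi_j\varepsilon_j\phi_{w_j}$, with probability weights $\pi_j$, signs $\varepsilon_j$ and $|w_j|\le1$. Let $u_j\in\mathbb R^d$ be the input part of $w_j$.

The matrix $\sum_j\pi_ju_ju_j^{\mathsf T}$ has trace at most one. Hence, for some consecutive pair $(k,k')=(k_i,k_{i+1})$, its eigenvalues of rank in $(k,k']$ sum to at most $\eta^3$. Split each $u_j$ into its components along the top $k$ eigenvectors, the next $k'-k$, and the rest. By Markov's inequality, the neurons whose middle component exceeds $\eta$ have total weight at most $\eta$. Call the other neurons *good*.

Modify every neuron in four steps.

1. Delete its middle component.
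2. Apply a common rotation, within $\eta$ of the identity in operator norm, that carries the top eigenspace to a subspace $E$ from a fixed list. A list of $(C/\eta)^{kd}$ subspaces suffices. Let $v_j\in E^\perp$ be the image of the last component. Then
$$
\sum_j\pi_jv_jv_j^{\mathsf T}\preceq I/k'. \tag{4}
$$
3. Round the $E$-component and the bias to a fixed $\eta$-net of the unit ball in $\mathbb R^{k+1}$. Round $|v_j|$ down to a multiple $s_j$ of $\eta$. Replace the coordinates $\theta\in\mathbb R^k$ of $x$ in $E$ by a quantization $a(x)$ with $\mathbb E|\theta-a|^2\le\eta^2$. The quantizer takes $N$ values, each with positive probability, and depends only on $(k,\eta)$.
4. Apply the projection $\Pi_{\le K}$ onto Hermite degree at most $K$ in the $E^\perp$ variables.

The result has the form

$$
\phi_j^\circ=\Pi_{\le K}\,\sigma\big(\beta_j(a)+s_j\langle\hat v_j,x\rangle\big),\qquad \hat v_j=v_j/|v_j|,
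$$

with $\hat v_j$ an arbitrary unit vector in $E^\perp$ if $v_j=0$. The *shape* $(\beta_j(\cdot),s_j)$ ranges over a finite set that does not depend on $d$. Put $f^\circ=B\sum_j\pi_j\varepsilon_j\phi_j^\circ$.

The normalized Hermite coefficients $h_p$ of $z\mapsto\sigma(\beta+sz)$ satisfy

$$
\sum_pp\,h_p^2\le s^2, \tag{5}
$$

because this function is $s$-Lipschitz. So step 4 moves a neuron by at most $\eta$ in $L^2$. Altogether, $\|\phi_{w_j}-\phi_j^\circ\|_2$ is at most $C\eta$ for good neurons and at most $C$ for all neurons.

Given $(k,E)$, the modified neurons lie in boundedly many 1-Lipschitz images of a sphere. For large $d$, they and their differences from the original neurons therefore have $t$-nets of size $(C/t)^{Cd}$. Apply (F1), treating good and bad neurons separately. It shows that $f^\circ$ ranges over a set of width at most $C\sqrt n$, and that $f-f^\circ$ ranges over a set of width at most $C\sqrt{\eta n}$.

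### B.2 Defining the cells

Partition the ball by recording the following data in order.

| Recorded quantity | Diameter of each part | Number of possibilities |
|---|---|---|
| $(k,E)$ | exact | $e^{O(d)}$ |
| $f-f^\circ$ | $\delta/2$ in $L^2$ | $e^{C\eta n/\delta^2}\le e^{\epsilon n/4}$ |
| $f^\circ$ | $L$ in $L^2$ | $e^{Cn/L^2}\le e^{\epsilon n/4}$ |
| $\Pi_{\le1}f^\circ$ | $\delta/2$ in $L^2$ | $e^{O(d)}$ |

The second and third counts follow from Sudakov's inequality. For the fourth, $\Pi_{\le1}f^\circ$ lies in a set of diameter $L$ in a space of dimension at most $N(d+1)$.

One more refinement is needed. Put $L'=L/\min_aP(a)^{1/2}$, and let $\delta'$ be given by (F3) for $(K,J,L',\delta)$. For a type $a$ and $1\le t<p\le K$, the degree-$p$ part of $f^\circ$ has the flattening

$$
A_{a,p,t}(f)=B\sum_j\pi_j\varepsilon_jh_{j,p}(a)\,\hat v_j^{\otimes t}\big(\hat v_j^{\otimes(p-t)}\big)^{\mathsf T}.
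$$

Here $|h_{j,p}(a)|\le|v_j|$ by (5). We record each of these matrices up to diameter $\delta'$ in *operator norm*.

To count the possibilities, fix a part of the current partition and a member $f_1$ of it. Let $A=A_{a,p,t}(f)-A_{a,p,t}(f_1)$, so that $\|A\|_F\le L'$. Reshape a unit vector $z\in(\mathbb R^d)^{\otimes(p-t)}$ into a matrix $Q$ with $d$ columns and $\|Q\|_F=1$. By (4),

$$
\sum_j\pi_j|v_j|\,\big|\langle z,\hat v_j^{\otimes(p-t)}\rangle\big|\le\sum_j\pi_j|Qv_j|\le\Big(\sum_j\pi_j|Qv_j|^2\Big)^{1/2}\le\frac1{\sqrt{k'}} .
$$

The same holds for $f_1$. Therefore

$$
Az\in\frac{2B}{\sqrt{k'}}\operatorname{conv}\{\pm v^{\otimes t}:|v|=1\},
$$

and this set has width at most $C\sqrt{Kn/k'}$. The analogous statement holds for $A^{\mathsf T}$.

Let $(\varsigma_l,z_l,z_l')$ be the singular values and the left and right singular vectors of $A$. Within $\delta'/4$ in operator norm, $A$ equals

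$$
\sum_{l:\ \varsigma_l\ge\delta'/4}\varsigma_l^{-1}(Az_l')(A^{\mathsf T}z_l)^{\mathsf T}.
$$

This sum has at most $(4L'/\delta')^2$ terms. It is therefore enough to record $\varsigma_l$, $Az_l'$ and $A^{\mathsf T}z_l$ to an accuracy depending only on $L'$ and $\delta'$.

By Sudakov's inequality, doing so for all $(a,p,t)$ leaves at most $\exp(C'(1+n/k'))$ possibilities. The constant $C'$ depends on $k,\epsilon,\delta,J,b$ but *not on $k'$*. Choose $k'$ so large that $C'/k'\le\epsilon/4$. Since $d=o(n)$, the total number of cells is eventually at most $e^{\epsilon n}$.

### B.3 Verifying the three properties

Choose $f_0$ in the cell and set $g_f=(I-\Pi_{\le1})(f^\circ-f_0^\circ)$. Only finitely many quantizers occur, which gives $p_0$. Property 1 follows from the table.

Given $a$, the function $g_f$ is a polynomial in the standard Gaussian variables of $E^\perp$, with Hermite degrees between $2$ and $K$. Its $L^2$ norm is at most $L'$, and all its flattenings have operator norm at most $\delta'$. Property 2 follows from (F3).

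For property 3, realize $G_a(f)=\mathsf G_a(g_f(a,\cdot))$ with independent isonormal processes $\mathsf G_a$. Fix a shape $(\beta,s)$ with $s>0$ and a unit vector $(t_a)\in\mathbb R^N$. The field

$$
v\mapsto\sum_at_a\,\mathsf G_a\Big((\Pi_{\le K}-\Pi_{\le1})\,\sigma(\beta(a)+s\langle v,\cdot\rangle)\Big)
$$

is $H_\xi$ on the sphere of $E^\perp$, with $\xi(q)=\sum_at_a^2\sum_{p=2}^Kh_p(a)^2q^p$. For any real $\beta$, Gaussian integration by parts gives

$$
\frac{d^2}{dq^2}\,\mathbb E\,\sigma(\beta+sZ)\sigma(\beta+sZ')=\frac{s^2}{2\pi\sqrt{1-q^2}}\exp\Big(-\frac{\beta^2}{s^2(1+q)}\Big)\le\xi_*''(q).
$$

Deleting terms of the Hermite series only decreases this derivative on $[0,1)$. Hence Proposition 1(a) applies to $\xi$. Shapes with $s=0$ contribute nothing.

Each of these maxima has variance at most one. Maximizing further over the finitely many shapes, and over a fixed $\epsilon'$-net of vectors $t$, adds only $O(1)$ to the expectation. Passing from the net to all unit $t$ costs a factor $(1-\epsilon')^{-1}$, and $\epsilon'$ is arbitrary.

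By convexity, $f^\circ$ therefore contributes at most $B(\kappa+o(1))\sqrt d=(b+o(1))\sqrt n$ to the expectation in property 3. The single function $f_0^\circ$ contributes at most $B\sqrt N=o(\sqrt n)$. By rotation invariance, these estimates are uniform over the cells. ∎

## C. Proof of Theorem 1

After dividing $\ell$ and $\lambda$ by a constant, we may assume that $\ell$ is 1-Lipschitz and takes values in $[0,1]$. The envelope $\ell^\lambda$ then has the same properties. Fix $b>0$ and let $B=(b/\kappa)\sqrt{n/d}$. We prove that

$$
\limsup\ \mathbb E\sup_{f\in\mathcal F_B}\big[P\ell^\lambda(f)-P_n\ell(f)\big]\le\lambda b^2. \tag{6}
$$

This implies the theorem. The supremum in (6) concentrates by the bounded differences inequality. Networks with $\rho(f)>\lambda^{-1/2}$ satisfy (2) trivially, and a finite grid of values of $b$ handles the rest.

### C.1 Auxiliary lemmas

**Lemma 1 (Finite reduction).** For every $\epsilon>0$ there is a deterministic $\mathcal V\subset\mathcal F_B$ with $\log|\mathcal V|\le C_\epsilon n$ and

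$$
\mathbb E\sup_{f\in\mathcal F_B}\min_{v\in\mathcal V}(P+P_n)|f-v|\le C\epsilon .
$$

*Proof.* Let $\bar X$ have rows $(x_i,1)$, so that $\mathbb E\|\bar X\|_{\rm op}^2\le Cn$. Put $m=\lceil B^2/\epsilon^2\rceil$. Sample $m$ signed neurons from a representation of $f$ and give each the weight $B/m$ (Maurey's argument). Some outcome $f'$ satisfies

$$
(P+P_n)(f-f')^2\le\epsilon^2\big(1+\|\bar X\|_{\rm op}^2/n\big).
$$

Round the weights of $f'$ to an $\epsilon^2$-net of the unit ball. This gives $f'=f''+h$, where $f''$ takes at most $(C/\epsilon^2)^{(d+1)m}\le e^{C_\epsilon n}$ values and

$$
h\in\mathcal H=B\operatorname{conv}\{\phi_w-\phi_{w'}:|w|,|w'|\le1,\ |w-w'|\le\epsilon^2\}.
$$

By (F1), $\mathcal H$ has width at most $C\epsilon\sqrt n$. It therefore splits into $e^{Cn}$ parts of $L^2$ diameter $\epsilon$. Let $\mathcal V$ contain one network $f'$ for each possible pair consisting of $f''$ and a part.

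If $f'$ and $v$ have the same pair, then $f'-v\in2\mathcal H$ and $P|f'-v|\le\epsilon$. Finally, symmetrization, contraction, and Dudley's bound conditional on $\bar X$ give

$$
\mathbb E\sup_{h\in2\mathcal H}(P_n-P)|h|\le CB\epsilon\sqrt{d/n}\le C\epsilon.\qquad∎
$$

**Lemma 2 (Replacement).** For all $C_0,\epsilon>0$ there are $\nu\in\mathbb N$ and $\delta_0>0$ with the following property. Let $Y,\widetilde Y$ be $[0,1]$-valued processes on a set $\mathcal V$ with $\log|\mathcal V|\le C_0n$. Suppose that their mixed moments of order at most $\nu$ differ by at most $\delta_0$. Then, for i.i.d. copies and any constants $c_v$,

$$
\Big|\mathbb E\max_v\Big[c_v-\frac1n\sum_iY_i(v)\Big]-\mathbb E\max_v\Big[c_v-\frac1n\sum_i\widetilde Y_i(v)\Big]\Big|\le\epsilon .
$$

*Proof.* Take $\beta=4C_0/\epsilon$. The first maximum is within $\epsilon/4$ of

$$
\frac1{\beta n}\log\sum_v\exp\Big(\beta nc_v-\beta\sum_iY_i(v)\Big),
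$$

and likewise for the second. Replace $Y_i$ by $\widetilde Y_i$ one index at a time. Each replacement changes the expectation by

$$
\frac1{\beta n}\,\mathbb E\Big[\log\langle e^{-\beta\widetilde Y_i}\rangle-\log\langle e^{-\beta Y_i}\rangle\Big],
$$

where $\langle\cdot\rangle$ averages over a probability measure on $\mathcal V$ that is independent of $Y_i$ and $\widetilde Y_i$.

By the Weierstrass theorem, there are polynomials $Q_1,Q_2$, depending only on $\beta$ and $\epsilon$, such that $\log\langle e^{-\beta Y}\rangle$ is always within $\beta\epsilon/8$ of $Q_1(\langle Q_2(Y)\rangle)$. The expectation of the latter is a fixed linear combination of averages of mixed moments of order at most $\nu=\deg Q_1\deg Q_2$. For small $\delta_0$, each replacement therefore costs at most $\epsilon/(2n)$. ∎

The next lemma is the argument of Zhou et al. (2022), with one block of samples for each type.

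**Lemma 3 (The Gaussian model).** Let $\mathcal C'$ be a finite subset of a cell in Proposition 2, and let $f_1,\dots,f_J\in\mathcal C'$. Let $\ell_1,\dots,\ell_I:\mathbb R\to[0,1]$ be 1-Lipschitz. Draw a type $a$, then a process $\mathsf g$ with the law of $G_a$, and then an index $\iota\le I$ whose conditional law depends only on $\mathsf g(f_1),\dots,\mathsf g(f_J)$. For i.i.d. copies,

$$
\mathbb E\max_{f\in\mathcal C'}\Big[\mathbb E\,\ell_\iota^\lambda(\mathsf g(f))-\frac1n\sum_i\ell_{\iota_i}(\mathsf g_i(f))\Big]\le\lambda b^2+o(1),
$$

uniformly over all these choices.

*Proof.* Given $a$, Gaussian regression gives

$$
\mathsf g(f)=\langle m_a(f),Z\rangle+\mathsf g^\perp(f).
$$

Here $Z\sim\mathsf N(0,I_J)$, and $\mathsf g^\perp$ is independent of $(Z,\iota)$. Let $C_a$ be the covariance of $\mathsf g^\perp$ and put $\varsigma_a(f)^2=C_a(f,f)$. Then $|m_a(f)|^2+\varsigma_a(f)^2\le L^2/p_0$.

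Condition on $(a_i,Z_i,\iota_i)_{i\le n}$. Since the losses are 1-Lipschitz,

$$
\sum_i\ell_{\iota_i}(t_i)=\min_{z\in\mathbb R^n}\max_{u\in[-1,1]^n}\sum_i\big[\ell_{\iota_i}(z_i)+u_i(t_i-z_i)\big]. \tag{7}
$$

Write $u_a$ for the block of $u$ indexed by the samples of type $a$. Let $\gamma_a,h_i$ be standard Gaussians and let $G_a^\perp$ have covariance $C_a$, all independent. Define

$$
X_{f,u}=\sum_iu_i\mathsf g_i^\perp(f)+\sum_a|u_a|\varsigma_a(f)\gamma_a,
$$

$$
X'_{f,u}=\sum_iu_i\varsigma_{a_i}(f)h_i+\sum_a|u_a|G_a^\perp(f).
$$

The covariance of $X$ minus that of $X'$ equals

$$
\sum_a\big(|u_a||u_a'|-\langle u_a,u_a'\rangle\big)\big(\varsigma_a(f)\varsigma_a(f')-C_a(f,f')\big).
$$

This is nonnegative, and it vanishes when $f=f'$. Apply (F2) with minimization over $(f,z)$ and maximization over $u$. It shows that replacing $X$ by $X'$ can only decrease the expected min-max. The terms containing $\gamma_a$ contribute $O(\sqrt n)$.

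Put $W=\max_f(\sum_aG_a^\perp(f)^2)^{1/2}$. Jensen's inequality and property 3 give $\mathbb EW\le(b+o(1))\sqrt n$. Gaussian concentration gives $\operatorname{Var}W\le L^2/p_0$. Moreover,

$$
\sum_a|u_a|G_a^\perp(f)\ge-|u|W\ge-\frac{|u|^2}{4\lambda}-\lambda W^2 .
$$

After this substitution the problem separates over $i$. For a 1-Lipschitz $\ell$,

$$
\min_z\max_{|u|\le1}\Big[\ell(z)+u(t-z)-\frac{u^2}{4\lambda}\Big]=\min_{z,s}\big[\ell(z)+|s-z|+\lambda(t-s)^2\big]=\ell^\lambda(t).
$$

The expectation in the lemma is therefore at most

$$
\lambda b^2+o(1)+\mathbb E\max_f\Big[\mathbb E\,\ell_\iota^\lambda(\mathsf g(f))-\frac1n\sum_i\ell^\lambda_{\iota_i}\big(\langle m_{a_i}(f),Z_i\rangle+\varsigma_{a_i}(f)h_i\big)\Big].
$$

For each $f$, the bracket is a centered average of bounded i.i.d. variables. It depends on $f$ only through $(m_a(f),\varsigma_a(f))_a$, which lies in a bounded set of bounded dimension. The summands are Lipschitz in these parameters, with constant $|Z_i|+|h_i|$. A finite net shows that the last expectation is $o(1)$, uniformly. ∎

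### C.2 Proof of (6)

Fix $\epsilon>0$. Take $\mathcal V$ from Lemma 1, $(\nu,\delta_0)$ from Lemma 2, and $L$ from Proposition 2. Put

$$
\delta_1=\frac{\min(\epsilon,\delta_0)}{3\nu+2},\qquad D=\frac L{\delta_1}+\lambda^{-1/2}.
$$

By compactness, there are 1-Lipschitz functions $\ell_1,\dots,\ell_I:\mathbb R\to[0,1]$ such that every function of this kind is within $\delta_1$ of one of them on $[-D,D]$.

Apply Proposition 2 with $J=\nu\lceil2I/\delta_1^2\rceil+\nu$. Use a value $\delta\le\delta_1$ that depends only on $(\nu,I,\delta_1)$ and is specified in Step 3. Fix a cell $\mathcal C$ that meets $\mathcal V$, and put $\mathcal C'=\mathcal C\cap\mathcal V$.

**Step 1: finitely many labels.** Choose $\iota=\iota(x,y)$ so that $\ell_\iota$ is within $\delta_1$ of $t\mapsto\ell(f_0(x)+t,y)$ on $[-D,D]$. Markov's inequality gives $P(|g_f|>L/\delta_1)\le\delta_1$. The envelope at a point uses only values within $\lambda^{-1/2}$ of that point. Property 1 therefore gives, for $f\in\mathcal C'$,

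$$
P|\ell(f)-\ell_\iota(g_f)|\le3\delta_1,\qquad P|\ell^\lambda(f)-\ell_\iota^\lambda(g_f)|\le3\delta_1. \tag{8}
$$

**Step 2: simulating the label.** Call $\Phi:\mathbb R^d\to[0,1]^I$ a *test* if, for some members of $\mathcal C'$, its coordinates have one of the forms

$$
\Phi_l=\prod_{j\le\nu'}\ell_l(g_{f_j})\quad(\nu'\le\nu),\qquad\text{or}\qquad \Phi_l=\ell_l^\lambda(g_f).
$$

Let $e_1,\dots,e_I$ be the standard basis of $\mathbb R^I$. We construct a probability vector $\pi(x)$ such that

$$
|P\langle e_\iota-\pi,\Phi\rangle|\le\delta_1\quad\text{for every test }\Phi. \tag{9}
$$

Start from the uniform vector. If some test violates (9), replace $\pi$ by the Euclidean projection of $\pi\pm(\delta_1/I)\Phi$ onto the simplex, using the sign of the violation. This decreases $P|e_\iota-\pi|^2$ by at least $\delta_1^2/I$, so the procedure stops within $2I/\delta_1^2$ steps.

The final $\pi$ is a function of at most $J-\nu$ variables $g_f(x)$. Its Lipschitz constant is bounded in terms of $(\nu,I,\delta_1)$.

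**Step 3: passing to the Gaussian model.** In Lemma 3, draw the index using this same function $\pi$, evaluated on $\mathsf g$. For each test, $\langle\pi,\Phi\rangle$ is a bounded Lipschitz function of at most $J$ variables $g_f$. By property 2, we can choose $\delta$ so that its expectation changes by at most $\delta_1$ when $g$ is replaced by $\mathsf g$.

Combine this with (8) and (9). The mixed moments of order at most $\nu$ of

$$
Y(f)=\ell(f(x),y)\qquad\text{and}\qquad\widetilde Y(f)=\ell_\iota(\mathsf g(f))
$$

differ by at most $(3\nu+2)\delta_1\le\delta_0$. Also $|P\ell^\lambda(f)-\mathbb E\,\ell_\iota^\lambda(\mathsf g(f))|\le5\delta_1\le\epsilon$. Lemmas 2 and 3 now give, uniformly over the cells,

$$
\mathbb E\max_{f\in\mathcal C'}\big[P\ell^\lambda(f)-P_n\ell(f)\big]\le\lambda b^2+2\epsilon+o(1).
$$

**Step 4: combining the cells.** By bounded differences, each of these maxima is sub-Gaussian with variance proxy $1/(4n)$. Maximizing over $e^{\epsilon n}$ cells adds at most $\sqrt{\epsilon/2}$ to the expectation. By Lemma 1, passing from $\mathcal V$ to $\mathcal F_B$ adds at most $C\epsilon$. Letting $\epsilon\to0$ proves (6). ∎

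## D. Proof of Theorem 2

Write $\psi=n/d$. For vectors in $\mathbb R^n$, $P_n$ denotes the average of the coordinates. We first show that a small residual can be removed exactly.

**Lemma 4.** Suppose $d\le n=o(d^2)$. With high probability, for every $e\in\mathbb R^n$ there is a network $h'$ with $h'(x_i)=e_i$ for all $i$ and $\|h'\|\le C\sqrt\psi\,(P_ne^4)^{1/4}$.

*Proof.* By convex separation and Hölder's inequality, it suffices to prove

$$
\sup_{|w|\le1}|P_n(u\,\phi_w)|\ge c/\sqrt\psi\qquad\text{whenever }P_n|u|^{4/3}=1. \tag{10}
$$

Let $Y_i=x_ix_i^{\mathsf T}-|x_i|^2I/d$. By (F5) and concentration of $|x_i|^2$, with high probability the map $D\mapsto(\langle Y_i,D\rangle)_{i\le n}$ has all $n$ singular values in $[d/2,2d]$, and $\max_i|x_i|^2\le2d$.

On this event there is a traceless symmetric $D$ with

$$
x_i^{\mathsf T}Dx_i=\operatorname{sign}(u_i)|u_i|^{2/3},\qquad \|D\|_F\le2\sqrt n/d .
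$$

Write $D=D_+-D_-$ for its positive and negative parts, and $|D|=D_++D_-$. Then $\operatorname{tr}|D|\le2\sqrt\psi$. The numbers

$$
s_i=x_i^{\mathsf T}|D|x_i=\langle Y_i,|D|\rangle+|x_i|^2\operatorname{tr}|D|/d
$$

satisfy $P_ns^2\le C\psi$.

For $w_\pm\sim\mathsf N(0,D_\pm)$, consider

$$
\varphi(x)=\sqrt{x^{\mathsf T}D_+x}-\sqrt{x^{\mathsf T}D_-x}=\sqrt{2\pi}\,\mathbb E\big[\sigma(\langle w_+,x\rangle)-\sigma(\langle w_-,x\rangle)\big].
$$

This is a signed mixture of unit neurons with total mass at most $C\psi^{1/4}$. It satisfies $u_i\varphi(x_i)\ge|u_i|^{5/3}/\sqrt{2s_i}$, where terms with $u_i=0$ are read as zero. Hölder's inequality gives

$$
1=P_n|u|^{4/3}\le\big(P_n|u|^{5/3}s^{-1/2}\big)^{4/5}(P_ns^2)^{1/5}.
$$

Hence $P_n(u\varphi)\ge c\psi^{-1/4}$. Dividing by the total mass proves (10). ∎

We now prove the theorem. Discard the first $k$ coordinates, so that $\Delta$ is independent of the input. This changes the normalization of $\rho$ by a factor $1+o(1)$. The case $\Delta=0$ is trivial, so by scaling assume $\mathbb E\Delta^2=1$. Constants may now depend on $\mathbb E\Delta^8$.

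**Step 1: candidate networks.** Fix $\epsilon\in(0,1)$. Let $B=\sqrt\psi/\kappa$ and $m=2\lceil B^2/\epsilon^2\rceil$, so that $m=o(d)$. For an orthonormal tuple $V=(v_1,\dots,v_m)$, put

$$
h_V(x)=\frac B{2m}\sum_j(-1)^j|\langle v_j,x\rangle|.
$$

This network has norm at most $B$. It is centered, even and $\epsilon$-Lipschitz, so it is sub-Gaussian with $\|h_V\|_2\le\epsilon$.

Its flattenings have operator norm at most $B/m\to0$. Its Hermite tail beyond degree $K$ has norm at most $\epsilon/\sqrt K$. By (F3), its finite-dimensional laws of any fixed order approach, uniformly in the tuples, those of

$$
\mathsf g(V)=\frac Bm\sum_j(-1)^jH_{\xi_*}(v_j).
$$

Let $\mathcal V$ be an $\epsilon^2$-net of orthonormal tuples for the metric $\max_j|v_j-v_j'|$. We may take $\log|\mathcal V|\le C_\epsilon n$.

**Step 2: an approximate fit.** Take independent copies $H_i$ of $H_{\xi_*}$, with associated processes $\mathsf g_i$. Let $\boldsymbol\Delta=(\Delta_i)_{i\le n}$, so that $|\boldsymbol\Delta|=(1+o_{\mathbb P}(1))\sqrt n$. Given $\boldsymbol\Delta\ne0$, the field $H=\sum_i\Delta_iH_i/|\boldsymbol\Delta|$ has the law of $H_{\xi_*}$, and

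$$
(\mathsf g_i(V))_{i\le n}=\frac{\boldsymbol\Delta}{|\boldsymbol\Delta|}\,\frac Bm\sum_j(-1)^jH(v_j)+\mathsf g^\perp(V).
$$

Here $\mathsf g^\perp$ is independent of $H$, and $\mathbb E|\mathsf g^\perp(V)|^2\le\epsilon^2n$.

Choose $V$ by applying Proposition 1(b) to $H$, and round it to $\mathcal V$. By (F1) and Gaussian concentration, with high probability the rounding changes each $H(v_j)$ by at most $C\epsilon\sqrt d$. Since $B\kappa\sqrt d=\sqrt n$, for large $d$ we get

$$
\mathbb E\min_{V\in\mathcal V}\frac1n\sum_i\min\{1,|\mathsf g_i(V)-\Delta_i|\}\le C\epsilon .
$$

Put $e_i(V)=\Delta_i-h_V(x_i)$ and $Y_i(V)=\min\{1,|e_i(V)|\}$. Step 1 and Lemma 2 give $\mathbb E\min_{\mathcal V}P_nY\le C\epsilon$.

**Step 3: controlling large residuals.** Let $\langle\cdot\rangle$ average over $\mathcal V$ with weights proportional to $\exp(-\beta\sum_iY_i(V))$, where $\beta=C_\epsilon/\epsilon$. Then

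$$
\mathbb E\langle P_nY\rangle\le\mathbb E\min_{\mathcal V}P_nY+\frac{\log|\mathcal V|}{\beta n}\le C\epsilon .
$$

Let $\langle\cdot\rangle_{-i}$ be the same average with sample $i$ omitted. As functions of $|e_i|$, the quantity $e_i^8$ increases and the weight $\exp(-\beta Y_i)$ decreases. Chebyshev's association inequality and independence give

$$
\mathbb E\langle e_i^8\rangle\le\mathbb E\langle e_i^8\rangle_{-i}\le\max_V\mathbb E(\Delta-h_V)^8\le C .
$$

Since $e_i^4\le Y_i(1+e_i^4)$, the Cauchy–Schwarz inequality gives $\mathbb E\min_{\mathcal V}P_ne^4\le C\sqrt\epsilon$.

**Step 4: an exact fit.** Take a minimizing $V$, and fit its residual by the network $h'$ from Lemma 4. Then $h=h_V+h'$ satisfies $h(x_i)=\Delta_i$, and

$$
\rho(h)\le1+C(P_ne^4)^{1/4},\qquad P|h|\le\epsilon+P_n|e|+\|h'\|\sup_{f\in\mathcal F_1}(P-P_n)|f| .
$$

By symmetrization and contraction, the last supremum has expectation at most $C/\sqrt\psi$. Apply Markov's inequality and let $\epsilon\to0$ sufficiently slowly. ∎

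## E. Proofs of Corollary 1 and Theorem 3

**Corollary 1.** For $\ell(t,y)=\min\{(t-y)^2,A\}$ we have $\ell^\lambda\ge\frac\lambda{1+\lambda}\ell$. Theorem 1 gives

$$
P\ell(f)\le(1+\lambda^{-1})\widehat R(f)+(1+\lambda)\rho(f)^2+o_{\mathbb P}(1).
$$

The infimum over $\lambda$ of the sum of the first two terms is $(\widehat R(f)^{1/2}+\rho(f))^2$. Inequality (3) is trivial unless $\widehat R(f)$ and $\rho(f)^2$ are both at most $A$. On that compact range, finitely many values of $\lambda$ approximate the infimum to any given accuracy. This proves (3).

For classification, use $\ell(t,y)=\min\{(1-yt)_+^2,1\}$. It satisfies the same envelope inequality and vanishes on the sample. Let $\lambda\to0$. ∎

**Theorem 3, upper bounds.** The function $t\mapsto\mathbb E\min\{(t-\tau\varepsilon)^2,A\}$ is even and nondecreasing in $|t|$. As $A\to\infty$, it converges to $t^2+\tau^2$ uniformly on $[-2M,2M]$. Hence, uniformly in $f$,

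$$
R(f)\le\tau^2+P\min\{(f-f_*)^2,4M^2\}\le P\min\{(y-f)^2,A\}+o_A(1).
$$

By Corollary 1, all networks therefore satisfy

$$
\tau\le\sqrt{R(f)}\le\min\Big\{\bar r,\ \sqrt{\widehat R(f)}+\rho(f)+o_{\mathbb P}(1)\Big\}. \tag{11}
$$

This gives the upper bound on $T(b)$ and the lower bound on $\rho(\hat f)$. It also gives the upper bound on $U(b)$, because $r\mapsto r^2-(r-b)_+^2$ is increasing.

**Theorem 3, lower bounds.** Let $r\in[\tau,\bar r]$. On the segment from $f_*$ to $-M\operatorname{sign}f_*$, with $\operatorname{sign}0=1$, there is a function bounded by $M$ whose risk is $r^2$. Networks are dense in $L^2$ of the $k$-dimensional Gaussian measure, so some fixed network $f_0$ is within $\epsilon$ of this function.

For $t\in[0,1]$, apply Theorem 2 to $\Delta=t(y-f_0)$, and put $f=f_0+h$. Up to errors that vanish as $d\to\infty$ and then $\epsilon\to0$,

$$
\rho(f)\le tr,\qquad \widehat R(f)=(1-t)^2r^2,\qquad R(f)=r^2 .
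$$

For $t=1$ the interpolation is exact. Three choices finish the proof:

- $r=\bar r$ and $t\uparrow\min(1,b/\bar r)$ give the limit of $U(b)$.
- $t=1$ and $r\uparrow\min(b,\bar r)$ give the limit of $T(b)$.
- $t=1$ and $r=\tau$ give $\rho(\hat f)\to\tau$. Then (11) gives $R(\hat f)\to\tau^2$. ∎

## F. Technical background

We use Gaussian concentration, Sudakov–Fernique comparison, symmetrization, contraction and bounded differences in their standard forms (see Vershynin, 2018), together with the following results.

**(F1) Gaussian width** (Vershynin, 2018, Chapters 7–8). The isonormal process $\mathsf G$ on a Hilbert space is the centered Gaussian process whose covariance is the inner product. The width of a set is $\mathsf w(S)=\mathbb E\sup_{s\in S}|\mathsf G(s)|$. It is unchanged by taking the symmetric convex hull.

- *Sudakov's inequality.* The set $S$ splits into at most $\exp(C\mathsf w(S)^2/t^2)$ parts of diameter at most $t$.
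- *Dudley's bound.* Suppose $S$ lies in the ball of radius $\eta\le C_0$ and has $t$-nets of size $(C_0/t)^{C_0d}$ for all $t\le1$. Then $\mathsf w(S)\le C\sqrt{\eta d}$, where $C$ depends only on $C_0$.

**(F2) Gordon's inequality** (Gordon, 1985). Let $X_{ij},X'_{ij}$ be centered Gaussian arrays. Suppose $\mathbb EX_{ij}X_{lk}\ge\mathbb EX'_{ij}X'_{lk}$, with equality when $i=l$. Then, for all constants $c_{ij}$, the variable $\min_i\max_j(X_{ij}+c_{ij})$ stochastically dominates $\min_i\max_j(X'_{ij}+c_{ij})$. The continuous index sets in (7) are handled by finite approximation.

**(F3) Central limit theorem on Wiener chaos** (Nualart and Peccati, 2005; Peccati and Tudor, 2005). Identify the degree-$p$ Hermite space isometrically with symmetric $p$-tensors, so that $\mathrm{He}_p(\langle v,x\rangle)/\sqrt{p!}$ corresponds to $v^{\otimes p}$ for unit $v$. A *flattening* arranges such a tensor as a $d^t\times d^{p-t}$ matrix $A$, where $1\le t<p$. The cited theorems state that a vector of chaos variables of fixed degrees, with convergent covariance, is asymptotically Gaussian if all contractions $\|AA^{\mathsf T}\|_F$ tend to zero.

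Since $\|AA^{\mathsf T}\|_F\le\|A\|_{\rm op}\|A\|_F$, a subsequence argument gives the following form. For all $K,J,L',\delta$ there is $\delta'>0$, independent of the dimension, with this property. Suppose $g_1,\dots,g_J$ have Hermite degrees in $[2,K]$, $L^2$ norms at most $L'$, and all flattenings of operator norm at most $\delta'$. Then their joint law is $\delta$-close to the centered Gaussian law with the same covariance.

**(F4) Ground state formula** (Chen and Sen, 2017, Theorem 1, with zero external field). For a polynomial $\xi(q)=\sum_{p\ge2}\gamma_p^2q^p$,

$$
\lim_{d\to\infty}\frac{\mathbb E\max H_\xi}{\sqrt d}=\inf_\zeta\frac12\int_0^1\Big(\xi''(q)\zeta(q)+\frac1{\zeta(q)}\Big)dq .
$$

The infimum is over continuous, positive, nonincreasing, concave functions $\zeta$ on $[0,1]$. In their notation, $\zeta(q)=L-\int_0^q\alpha$.

**(F5) Squared inner products** (Bandeira et al., 2024). Let $\omega_1,\dots,\omega_n$ be independent and uniform on the unit sphere of $\mathbb R^d$, and let $\Theta_{ij}=\langle\omega_i,\omega_j\rangle^2$. If $n\to\infty$ and $n/d^2\to0$, then $\|\Theta-\mathbb E\Theta\|_{\rm op}\to0$ in probability. Equivalently, the Gram matrix of the matrices $\omega_i\omega_i^{\mathsf T}-I/d$ is $I_n+o_{\mathbb P}(1)$ in operator norm.
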